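# Temporal Label Propagation in Nearly Linear Time per Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of giving each point of a partly labeled stream its harmonic label in the temporal vicinity graph, which joins a point to its $\tau$ unlabeled predecessors and to the $n_l$ labeled points seen so far. The algorithm of Wagner, Guha, Kasiviswanathan and Mishra (2018) takes $O(\tau^3+n_l)$ time per point and keeps $\Theta(\tau^2)$ edge weights. We give a randomized algorithm with additive error $\varepsilon$ that takes $\tilde O(\tau+\varepsilon^{-2})+O(n_l)$ worst-case time per point and keeps $\tilde O(\tau\min\{\tau,\varepsilon^{-2}\})$ numbers. Neither bound grows with the number of unlabeled points, and no spectral gap is assumed. For $\tau^{-1/2}\le\varepsilon\le1/3$, the time is optimal up to polylogarithmic factors.

## 1. Introduction

Sensors and cameras produce data much faster than people can annotate it. Label propagation (Zhu et al., 2003) makes use of the unannotated part by placing all points in a similarity graph. The label of a point, called the *harmonic solution*, is the probability that a random walk from it meets a positive example before a negative one.

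Wagner et al. (2018) brought this method to streams. Their algorithm, Temporal Label Propagation (TLP), encodes the whole past in a weighted clique on the last $\tau$ unlabeled points. By their main theorem (Theorem 5.3), it recovers the harmonic solution of each new point in $O(\tau^3+n_l)$ time. A fast Laplacian solver lowers $\tau^3$ to about $\tau^2$, the size of the clique. Yet a new point brings only $\tau+n_l$ edges. Wagner et al. asked whether approximate short-circuit graphs could be used for such problems. The obstacle they identified is that those graphs preserve energy, whereas a label is the value at a single node.

**Problem Statement.** *Estimate the harmonic solution of each arriving point to within $\varepsilon$, in time close to the number of edges that arrive with it, and with memory that does not grow with the stream.*

**Our Solution.** We present Sampled Temporal Label Propagation (STLP), whose guarantees appear in Theorem 5.3 below. In the table, every row also spends $O(n_l)$ time per point and stores $n_l+\tau$ points.

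| Algorithm | Error | Time per point | Numbers stored |
|---|---|---|---|
| TLP | $0$ | $O(\tau^3)$ | $O(\tau^2)$ |
| TLP with a fast solver | $\varepsilon$ | $\tilde O(\tau^2)$ | $\tilde O(\tau^2)$ |
| **STLP** | $\varepsilon$ | $\tilde O(\tau+\varepsilon^{-2})$ | $\tilde O(\tau\min\{\tau,\varepsilon^{-2}\})$ |

The window length and the accuracy enter the time as a *sum*. Thus error $\tau^{-1/2}$ costs only $\tilde O(\tau)$ time, although a spectral sparsifier of that accuracy may be as dense as the clique. Even error $1/3$ requires $\Omega(\tau+n_l)$ time (Proposition 6.1).

Unlike TLP, our algorithm is randomized and approximate. Some loss of exactness is unavoidable with finite memory (Proposition 6.2).

**Our Techniques.** The main step estimates one value of the harmonic solution from a preprocessed graph without reading all of its edges (Theorem 4.1). We weight the energy by a potential generated at the query node. In the weighted energy the harmonic solution has norm $O(1)$ on every graph. A Hardy-type inequality shows that an expander decomposition, computed before the query is known, supports importance sampling in this norm. We then run an iterative solver with a coarse sampled preconditioner and freshly sampled residuals.

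To bound the memory, we keep logarithmically many sampled short-circuit graphs. Building one takes $\tilde O(\tau\varepsilon^{-2})$ time, which is spread over $\Omega(\tau)$ arrivals.

### 1.1. Related Work

Other approaches to online label propagation quantize the points (Valko et al., 2010), sparsify the edges while keeping all nodes (Calandriello et al., 2026), update labels in parallel batches (Shovan et al., 2026), or learn the graph (Moon & Shin, 2026). We know of no earlier $o(\tau^2)$ worst-case time bound for the problem solved by TLP.

Approximate Schur complements can be computed in nearly linear time (Durfee et al., 2017). Effective resistances can now be maintained very efficiently under edge insertions (Goranci et al., 2026a;b). The latter structures use memory that grows with the graph, and their guarantees concern energies. Entrywise solvers (Farfan et al., 2025) read every edge. Local solvers (Andoni et al., 2019; Feng et al., 2025) avoid this, but their cost is polynomial in an inverse spectral gap or dominance margin.

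Our estimator builds on several known ideas.

- Sampling from an expander decomposition is used by Jambulapati & Sidford (2018) and Bernstein et al. (2022).
- Rescaling a matrix by a potential, finding that potential by gradually removing a diagonal shift, and measuring error against the symmetric part all come from directed Laplacian solvers (Cohen et al., 2016; 2017).
- Fresh samples in each step of an iteration appear in Agarwal et al. (2017).
- Identity (5) is a form of the ground state representation behind Hardy inequalities on graphs (Keller et al., 2018).

Our compression combines repeated squaring (Peng & Spielman, 2014; Kyng et al., 2016), the resistance triangle inequality as used by Kyng & Sachdeva (2016), and the logarithmic method (Bentley & Saxe, 1980; Overmars & van Leeuwen, 1981). Its edge-by-edge analysis is in the spirit of Schild et al. (2018) and Li & Schild (2018).

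## 2. Preliminaries

**Notation.** Graphs are undirected with positive weights $w_e$, and degrees are weighted. Products, quotients and functions of vectors are entrywise. For an edge $e=uv$ with a fixed orientation, let
$$\nabla_e h=h_u-h_v,\qquad \bar h_e=(h_u+h_v)/2,\qquad \chi_e=\mathbf e_u-\mathbf e_v.$$
We often omit the subscript $e$. The symbol $\lesssim$ hides an absolute constant, and $C$ denotes a sufficiently large absolute constant.

**Harmonic Solution.** A *network* is a graph on $V\cup\{v_0,v_1\}$ in which every node of $V$ has a path to the *boundary* $\{v_0,v_1\}$. The node $v_i$ stands for all points labeled $i$. Edges within $V$ are *inner*, and $L$ is their Laplacian. Let $c_u$ be the total weight from $u$ to the boundary, and $b_u$ the weight from $u$ to $v_1$. Put
$$M=L+\operatorname{diag}(c),\qquad f=M^{-1}b .$$
Then $M$ is positive definite, $M^{-1}$ is entrywise nonnegative, and $f\in[0,1]^V$ is the harmonic solution.

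**The Stream.** In the temporal vicinity graph $\mathcal G_\tau^{(n)}$ of Wagner et al., each of $x_1,\dots,x_n$ is joined to the $\tau$ latest unlabeled points before it and to every labeled point before it. Weights are given by a symmetric function $\mathrm{Sim}$, scaled to take values in $[1,\omega]$.

The stream does not depend on the algorithm's random choices. The algorithm knows $\omega$ and an upper bound $\ell$ on the number of labeled points. Arithmetic operations and evaluations of $\mathrm{Sim}$ have unit cost, and memory is counted in numbers and points. For $\varepsilon,\delta\in(0,1/2)$, the notation $\tilde O$ hides a fixed power of $\log(\tau\omega\ell/(\varepsilon\delta))$. It hides no dependence on $n$.

### 2.1. Electric Networks and Expanders

**Star-Mesh Transform.** This operation deletes a node of degree $d$. For each two of its edges, of weights $w$ and $w'$, it joins their other endpoints by an edge of weight $ww'/d$. On the remaining nodes it preserves the harmonic solution (Wagner et al., 2018, Theorem 4.1) and effective resistances, and it increases no degree.

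**Decompositions.** Let $0<\lambda\le1$. A *$\lambda$-piece* is a simple graph $P$ with positive degrees $d_P(u)$ such that, for all $h$,
$$\sum_{u\in P}d_P(u)(h_u-h_P)^2\le\lambda^{-1}\sum_{e\in P}w_e(\nabla h)^2. \tag{1}$$
Here $h_P$ is the $d_P$-weighted mean. A median is within one standard deviation of the mean, so (1) also holds with a $d_P$-weighted median in place of $h_P$ and $2/\lambda$ in place of $1/\lambda$.

A *$\lambda$-decomposition* partitions the inner edges into $\lambda$-pieces. Its *size* is the sum of their node counts. We store it with degrees and prefix sums, so that an edge at $u$ in $P$ can be drawn proportionally to its weight in logarithmic time.

## 3. The Streaming Algorithm

Write $u_1,u_2,\dots$ for the unlabeled points, and call the arrival of $u_t$ *step* $t$. *Leaf* $t$ consists of the edges created by $u_t$ and by the labeled points that arrived since $u_{t-1}$. We merge parallel edges and drop edges between labeled points. The leaf has at most $3\tau+2$ edges, with weights in $[1,\ell\omega]$ and endpoints in $\{u_{t-\tau},\dots,u_t,v_0,v_1\}$.

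Call $u_i$ *internal* to an interval $I$ of steps if $[i,i+\tau]\subseteq I$. Such a node occurs in no leaf outside $I$. The leaves of $I$ contain at most $2\tau+2$ nodes that are not internal.

Let $T$ be the least power of two that is at least $9\omega\tau^3/\varepsilon^2$, and set
$$k=\log_2(2T),\quad W=2T(3\tau+2)\ell\omega,\quad r=\lceil2\log_2(24kW/\varepsilon)\rceil,\quad \rho=Cr^6/\varepsilon^2 .$$
The following routine approximately short-circuits a set $F$ of unlabeled nodes.

> **Reduce$(\mathcal H,F)$.** Repeat the following round $r$ times.
>
> 1. Give each $u\in F$ a twin $u'$. Replace each edge $uv$ with $u,v\in F$ by $uv'$ and $u'v$. Replace each edge $uv$ with $u\in F$, $v\notin F$ by $uv$ and $u'v$. Each replacement gets half the original weight. Call the result $\mathcal H^+$.
> 2. For each edge of $\mathcal H^+$, compute $\tilde R_e\in[R_e,2R_e]$, where $R_e$ is its effective resistance in $\mathcal H^+$.
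> 3. Let $\mathcal H^\circ$ be the multigraph obtained by star-mesh transforms on all twins. It is not written down. A mesh edge formed from $e$ and $e'$ gets the estimate $\tilde R_e+\tilde R_{e'}$.
> 4. Keep each edge of $\mathcal H^\circ$ independently with probability $\pi_e=\min\{1,\rho w_e\tilde R_e\}$, with new weight $w_e/\pi_e$. Merge parallel edges as they are drawn. The result is the new $\mathcal H$.
>
> Finally, merge $F$ into $v_0$ and return the graph.

> **Algorithm STLP.** Store the labeled points and the last $\tau$ unlabeled points. Start a new *instance* every $T$ steps and run it for $2T$ steps. An instance keeps *summaries* of dyadic intervals of its steps.
>
> **On a labeled point:** add its edges to the next leaf.
>
> **On the unlabeled point $u_t$:**
>
> 1. Complete leaf $t$. In each running instance, it is the summary of $\{t\}$. Compute its decomposition.
> 2. Advance the background work. An interval of length $2^j\ge2$ that ends at step $i$ is processed evenly over steps $i+2^{j-1},\dots,i+2^j-1$. To process it, apply Reduce to the union of the summaries of its halves, with $F$ the remaining nodes internal to it. Decompose the result, and then discard the two halves.
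> 3. Call a summary *live* if it is complete and not discarded. Apply Theorem 4.1 at $u_t$ to the union of the live summaries of the oldest running instance, with error $\varepsilon/3$ and failure probability $1/10$.
>
> Run $O(\log(1/\delta))$ independent copies and return the median answer.

A subroutine that exceeds its time or space budget, or meets an undefined operation, is stopped and counted as failed. Any answer that depends on it is set to $0$. The resource bounds therefore hold on every run.

## 4. Labeling by Sampling

This section concerns an arbitrary network. Its result is our main technical contribution.

**Theorem 4.1.** *Let $N,\Gamma\ge2$. Suppose a network has $|V|\le N$ and the spectrum of $M$ lies in $[1/\Gamma,\Gamma]$. Suppose we have access to $b$, $c$ and a $\lambda$-decomposition of size at most $N$. Then for any $x\in V$ we can estimate $f(x)$ to within $\varepsilon$, with probability at least $1-\delta$, in time*
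$$(N+\varepsilon^{-2})\cdot\operatorname{poly}\big(1/\lambda,\ \log(N\Gamma/(\varepsilon\delta))\big).$$
*The working space is $N$ times a factor of the same form.*

The ordinary energy is poorly suited to this task. The solution $f$ may have enormous energy in a region that has little effect on $x$. We instead take a source $\nu=\mathbf 1/N+\mathbf e_x$, its potential $g=M^{-1}\nu$, and the quadratic form
$$U(h)=h^\top M(gh).$$
Given a constant-factor approximation of $g$, and $s$ somewhat larger than $N$, we spend about $s$ time to compute a vector $\hat g$. For each fixed test vector $h$, the error $h^\top M(\hat g-g)$ is about $\sqrt{U(h)/s}$.

Two kinds of test vectors matter. The vector $f$ has $U(f)\le2$, which gives the term $\varepsilon^{-2}$. The vector that measures the relative error of one coordinate of $\hat g$ has $U\le N$, which gives the term $N$. The latter lets us obtain the required approximation of $g$ by following a short sequence of systems. The proof is in Appendix B.

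## 5. STLP Analysis

### 5.1. The Summaries

Steps 1 and 3 of Reduce preserve the harmonic solution and at least halve the degrees in $F$. After $r$ rounds these degrees are negligible. The effect of step 4 is controlled by the next lemma.

**Lemma 5.1.** *Consider a network with $n_0$ nodes and total weight at most $W_0$, where $W_0\ge2$. Let $E'$ be a set of at most $m$ edges, where $m\ge2$. Suppose the edges outside $E'$ join $x$ directly to the boundary with total weight at least $1$. Keep each $e\in E'$ independently with probability $\pi_e\ge\min\{1,\rho w_eR_e\}$ and weight $w_e/\pi_e$, where $\rho\ge4$. Then the new harmonic solution $\tilde f$ satisfies*
$$\mathbb E|\tilde f(x)-f(x)|\lesssim\sqrt\kappa+\kappa+mn_0e^{-\rho/12},\qquad \kappa=\frac{\ln m\,\sqrt{\ln W_0}}{\rho}.$$
*If the sampled graph is not a network, we set $\tilde f=0$.*

**Claim 5.2.** *Fix a step $t$ preceded by a labeled point, and an instance running at that step. Let $\mathcal G'$ be the union of its leaves so far, and $\tilde{\mathcal G}$ the union of its live summaries. With probability at least $0.9$, all of the following hold.*

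1. *The instance has used $\tilde O(\tau+\varepsilon^{-2})$ time per step for maintenance, and $\tilde O(\tau\min\{\tau,\varepsilon^{-2}\})$ space.*
2. *$\tilde{\mathcal G}$ meets the conditions of Theorem 4.1 with $N=\tilde O(\tau)$, $1/\lambda=\tilde O(1)$ and $\Gamma=4W+24T^2$.*
3. *The harmonic solutions of $\mathcal G'$ and $\tilde{\mathcal G}$ at $u_t$ differ by at most $\varepsilon/3$.*

Both statements are proved in Appendix C.

### 5.2. Theoretical Guarantees of STLP

**Theorem 5.3.** *Let $\varepsilon,\delta\in(0,1/2)$. At every timestep $n$, Algorithm STLP has the following properties.*

1. *If $x_n$ is unlabeled and $n_l\ge1$, then with probability at least $1-\delta$ the answer is within $\varepsilon$ of the harmonic solution for $x_n$ on $\mathcal G_\tau^{(n)}$.*
2. *The worst-case time is $\tilde O(\tau+\varepsilon^{-2})+O(n_l)$.*
3. *The memory holds $\tilde O(\tau\min\{\tau,\varepsilon^{-2}\})$ numbers and $n_l+\tau$ points.*

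Appendix D gives the proof. In particular, with probability at least $1-\delta$, STLP predicts the same class as TLP at any given point whose fractional label is more than $\varepsilon$ from the threshold. For $\varepsilon<1/\tau$ one should use TLP with a fast solver instead.

## 6. Lower Bounds

**Proposition 6.1.** *Let $n_l\ge2$ and $\omega\ge10^4(\tau+n_l)$. An algorithm that accesses $\mathrm{Sim}$ as an oracle on the points it has received, and has error at most $1/3$ with probability $2/3$, needs $\Omega(\tau+n_l)$ time for some point.*

**Proposition 6.2.** *A deterministic algorithm that returns exact harmonic solutions needs $n-O(1)$ bits of memory, even for $\tau=1$, $n_l=\omega=2$ and a domain of four points.*

The proofs are in Appendix E. The second proposition shows that the exactness of TLP is a statement about exact arithmetic, and does not survive rounding its weights to $O(\log(n\omega))$ bits. This is why we compare the two algorithms by the numbers they store.

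## 7. Conclusion and Future Work

For errors down to $\tau^{-1/2}$, labeling a point in the temporal vicinity graph costs about as much as reading its edges. Our polylogarithmic factors are large, and we make no claim about practical speed. We leave open whether the term $\varepsilon^{-2}$ is necessary for $1/\tau<\varepsilon<\tau^{-1/2}$, and whether the same bounds hold for streams that react to earlier answers.

## A. Background

We use the maximum principle, the Dirichlet principle, Rayleigh monotonicity and the triangle inequality for resistances. We also use Foster's theorem, by which $\sum_ew_eR_e$ is at most the number of nodes. See Lyons & Peres (2016). For distinct $\alpha,\beta>0$,
$$\sqrt{\alpha\beta}\le\frac{\alpha-\beta}{\ln\alpha-\ln\beta}\le\frac{\alpha+\beta}2. \tag{2}$$

In (A1)–(A3), *nearly linear* time allows factors polylogarithmic in the input size, the weight ratio or condition number, the inverse accuracy and the inverse failure probability.

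**(A1)** A positive definite, symmetric, diagonally dominant system can be solved to any prescribed relative Euclidean residual in nearly linear time (Spielman & Teng, 2014).

**(A2)** Estimates $\tilde R_e\in[R_e,2R_e]$ for all edges of a graph can be computed in nearly linear time (Spielman & Srivastava, 2011).

**(A3)** The nodes of an unweighted graph with $m$ edges can be partitioned, with high probability and in time $O(\phi^{-1}m\log^4m)$, into parts that induce graphs of conductance at least $\phi$, with $O(\phi m\log^3m)$ crossing edges (Saranurak & Wang, 2019, Theorem 1.2).

Apply this to each class of weights within a factor of two, with $\phi=1/(C\log^3(2m))$, and recurse on the crossing edges. By Cheeger's inequality we obtain, in nearly linear time, a $\lambda$-decomposition with $\lambda=\phi^2/4$. Each node lies in polylogarithmically many pieces. Repetition amplifies the success probability, because the gaps can be checked up to a constant factor by the power method.

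**(A4)** In a graph with $n_0$ nodes, sample any set of edges as in Lemma 5.1. For $0<\eta<1$, the new Laplacian is between $1-\eta$ and $1+\eta$ times the old one in the semidefinite order, except with probability $2n_0e^{-\eta^2\rho/3}$. This is the matrix Chernoff bound (Tropp, 2012).

**(A5)** Let $X$ be a random square matrix of dimension at most $N$. Suppose $\|X\|\le B$ always, and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le B$, where $B\ge1$. Then the mean of at least $CB\ln(2N)$ independent copies is within $1/8$ of $\mathbb EX$ in operator norm, with probability at least $0.95$. This follows from the rectangular matrix Bernstein inequality (Tropp, 2012).

## B. Proof of Theorem 4.1

In B.1–B.3 we fix a matrix $M=L+\operatorname{diag}(c)$ with $c\ge0$ and spectrum in $[1/\Gamma,2\Gamma]$. We also fix a vector $\nu\ge\mathbf 1/N$ with $\mathbf 1^\top\nu\le2$. Put
$$g=M^{-1}\nu,\qquad a=\sqrt g,\qquad \Lambda=\ln(4N\Gamma^2),\qquad K=\Lambda^2/\lambda^2 .$$
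We have $g_u\ge\nu_u/M_{uu}\ge1/(2N\Gamma)$ and $g_u\le2\Gamma$. Hence $\psi=\ln(g/\min_ug_u)$ takes values in $[0,\Lambda]$. Sums over edges in this appendix run over inner edges.

### B.1. The Weighted Energy

Let $U(h)=h^\top M(gh)$. We have $\nabla h\,\nabla(gh)=\bar g(\nabla h)^2+\frac12\nabla g\,\nabla(h^2)$ and $Lg=\nu-cg$. Therefore
$$U(h)=\sum_ew\,\bar g(\nabla h)^2+\frac12\sum_u(\nu_u+c_ug_u)h_u^2\ \ge\ \frac{\|h\|_2^2}{2N}. \tag{3}$$
We also write $U$ for the symmetric positive definite matrix of this form. Note that $U(\mathbf 1)=\mathbf 1^\top\nu\le2$.

**Lemma B.1.** *For every $h$, with $p=ah$:*

1. $\sum_ew(\nabla(gh))^2/\bar g\le18\Lambda^2U(h)$.
2. $p^\top Mp\le5\Lambda^2U(h)$.
3. $\sum_{e=uv}w|p_up_v|(\nabla\ln a)^2\le p^\top Mp$.

*Proof.* Let $J=\sum_ew\,\nabla g\,\nabla\psi\,\overline{h^2}$. By (2),
$$\sum_ew\frac{(\nabla g)^2}{\bar g}\,\overline{h^2}\le J. \tag{4}$$
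The product rule and (3) give
$$J+2\sum_ew\,\bar\psi\,\bar h\,\nabla g\,\nabla h=(\psi h^2)^\top Lg\le\Lambda\sum_u\nu_uh_u^2\le2\Lambda U(h).$$
By Cauchy–Schwarz, (3), (4) and $\bar h^2\le\overline{h^2}$, the second term on the left has absolute value at most
$$2\Lambda\sqrt{JU(h)}\le J/2+2\Lambda^2U(h).$$
Thus $J\le8\Lambda^2U(h)$. Since $\nabla(gh)=\bar g\nabla h+\bar h\nabla g$, the sum in item 1 is at most $2U(h)+2J$, which proves that item.

Comparing matrix entries gives
$$p^\top Mp=U(h)+\sum_{e=uv}w\,h_uh_v(\nabla a)^2. \tag{5}$$
As $(\nabla a)^2\le(\nabla g)^2/(2\bar g)$, the last sum is at most $J/2$. This proves item 2.

Finally, (5) applied to $|h|$ gives
$$\sum_{e=uv}w|h_uh_v|(\nabla a)^2\le|p|^\top M|p|\le p^\top Mp.$$
Item 3 follows, because $(\nabla a)^2\ge a_ua_v(\nabla\ln a)^2$ by (2). ∎

For a piece $P$, let $\gamma_P$ be the smallest $d_P$-weighted median of $g$. Let $\xi_{P,u}$ be $\ln(a_u/\sqrt{\gamma_P})$ truncated to $[-1,1]$. With $p=ah$, define
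$$\Delta_{P,u}(h)=(p_u-p_P)^2+p_P^2\,\xi_{P,u}^2 .$$

**Lemma B.2.** $\sum_{P,u}d_P(u)\Delta_{P,u}(h)\lesssim K\,U(h)$.

*Proof.* By (1), $A:=\sum_{P,u}d_P(u)(p_u-p_P)^2\le p^\top Mp/\lambda$. Zero is a median of $\xi_P$, so
$$\sum_ud_P(u)\xi_{P,u}^2\le\frac2\lambda\sum_{e\in P}w(\nabla\xi_P)^2.$$
For $e=uv\in P$ we have $(\nabla\xi_P)^2\le\min\{4,(\nabla\ln a)^2\}$. Considering the endpoint with smaller $|p|$ shows that
$$p_P^2\le2|p_up_v|+2(p_u-p_P)^2+2(p_v-p_P)^2.$$
Lemma B.1(3) now gives
$$\sum_{P,u}d_P(u)p_P^2\xi_{P,u}^2\le\frac2\lambda\big(2p^\top Mp+8A\big)\le\frac{20}{\lambda^2}\,p^\top Mp .$$
Apply Lemma B.1(2). ∎

### B.2. Sampling Edges

Given nonnegative *scores* $\sigma_{P,u}$, put $\sigma_e=\sigma_{P,u}+\sigma_{P,v}$ for $e=uv\in P$, and
$$Z(\sigma)=\sum_{P,u}d_P(u)\sigma_{P,u}=\sum_ew_e\sigma_e.$$
Draw $(P,u)$ proportionally to $d_P(u)\sigma_{P,u}$, and then an edge at $u$ in $P$ proportionally to its weight. This selects $e$ with probability $w_e\sigma_e/Z(\sigma)$. After $O(N)$ preparation, a draw takes $O(\log N)$ time. For $s$ independent draws $e_1,\dots,e_s$, define
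$$\mathrm{Sample}(\sigma,s)=\operatorname{diag}(c)+\frac1s\sum_{i=1}^s\frac{Z(\sigma)}{\sigma_{e_i}}\chi_{e_i}\chi_{e_i}^\top .$$
The sum is omitted if $Z(\sigma)=0$.

A *guide* is a vector $\tilde g$ with $g/4\le\tilde g\le4g$. Its smallest median $\tilde\gamma_P$ is within a factor $4$ of $\gamma_P$. Call $u$ *typical* in $P$ if $\tilde g_u/\tilde\gamma_P\in[1/32,32]$. Then:

- If $u$ is typical, $g_u/\gamma_P\in[1/512,512]$.
- If $u$ is atypical, $g_u/\gamma_P\notin[1/2,2]$, and so $|\xi_{P,u}|\ge1/3$.

We use two kinds of scores, the second depending on a vector $y$:
$$\sigma^0_{P,u}=\frac1{d_P(u)}+N(\tilde g_u+\tilde\gamma_P)\,[u\text{ atypical}],\qquad
\sigma^y_{P,u}=\frac{(y_u-\beta_P)^2}{\tilde g_u+\tilde\gamma_P}+\frac{y_u^2}{\tilde g_u}\,[u\text{ atypical}].$$
Here $\beta_P$ minimizes $\sum_ud_P(u)\sigma^y_{P,u}$, so it is a weighted mean of $y$. Both kinds can be computed in $O(N\log N)$ time.

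**Lemma B.3.** *For every guide, every inner edge $e$ and all vectors $h,y$:*

1. $Z(\sigma^0)\lesssim KN$, *and* $\ \bar g(\nabla h)^2+(\nabla(gh))^2/\bar g\lesssim K\sigma^0_e\,U(h)$.
2. $Z(\sigma^y)\lesssim K\,U(y/g)$, *and* $\ (\nabla y)^2/\bar g\lesssim\sigma^y_e$.

*Proof.* Let $e=uv\in P$.

(1) The terms $1/d_P(u)$ contribute at most $N$ to $Z(\sigma^0)$. An atypical node has $\tilde g_u+\tilde\gamma_P\lesssim(a_u-\sqrt{\gamma_P})^2$, and $\sqrt{\gamma_P}$ is a median of $a$. So the other terms contribute $O(Na^\top La/\lambda)$. This is $O(KN)$ by Lemma B.1(2) with $h=\mathbf 1$.

If $e$ has an atypical endpoint, then $N\bar g\lesssim\sigma_e^0$. The expression to be bounded is at most $8\bar g\|h\|_\infty^2\le16N\bar g\,U(h)$ by (3), as required.

Suppose both endpoints are typical, and put $\alpha=a_u/\sqrt{\gamma_P}$. Then $\alpha^{\pm1}\lesssim1$ and $|\alpha^{\pm1}-1|\lesssim|\xi_{P,u}|$. By Lemma B.2,
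$$(\alpha^{\pm1}p_u-p_P)^2\lesssim\Delta_{P,u}(h)\lesssim K\,U(h)/d_P(u).$$
The same holds at $v$. Now $\alpha^{-1}p_u=\sqrt{\gamma_P}\,h_u$ and $\alpha p_u=g_uh_u/\sqrt{\gamma_P}$, and $\bar g$ is within a constant factor of $\gamma_P$. The triangle inequality gives the bound.

(2) If an endpoint is typical, then $\tilde g_u+\tilde g_v+\tilde\gamma_P\lesssim\bar g$. The edge bound then follows from $(\nabla y)^2\le2(y_u-\beta_P)^2+2(y_v-\beta_P)^2$. If neither is typical, it follows from $(\nabla y)^2/\bar g\le4(y_u^2/g_u+y_v^2/g_v)$.

To bound $Z(\sigma^y)$, take $h=y/g$, so that $y=ap$. Replacing $\beta_P$ by $\sqrt{\gamma_P}\,p_P$ cannot decrease $Z$. We have
$$y_u-\sqrt{\gamma_P}\,p_P=a_u(p_u-p_P)+(a_u-\sqrt{\gamma_P})p_P,\qquad \frac{(a_u-\sqrt{\gamma_P})^2}{g_u+\gamma_P}\le\xi_{P,u}^2,$$
where the inequality uses (2). After the replacement, the first term of the score is therefore $O(\Delta_{P,u}(h))$. For atypical $u$, also $y_u^2/g_u=p_u^2\le18\Delta_{P,u}(h)$. Apply Lemma B.2. ∎

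### B.3. The Iteration

Let $s_0=\lceil CK^3N\ln(2N)\rceil$ and $s\ge s_0$.

> **Refine$(\tilde g,s)$.** Draw $\hat M=\mathrm{Sample}(\sigma^0,s_0)$. Set $\mu_0=\nu$ and $q=\lceil\log_2s\rceil$. For $i=0,\dots,q-1$:
>
> 1. Solve $\hat My_i=\mu_i$ to relative residual $(N\Gamma)^{-C}$, using (A1).
> 2. With fresh randomness, draw $M_i=\mathrm{Sample}(\sigma^{y_i},s)$ and set $\mu_{i+1}=\mu_i-M_iy_i$.
>
> Return $\hat g=\sum_iy_i$.

The product $M_iy_i$ is accumulated one sample at a time, so $M_i$ is never stored. Up to polylogarithmic factors, the time is $s$ and the space is $s_0$.

**Lemma B.4.** *For every guide and every fixed $h$, with probability at least $3/4$,*
$$|h^\top M(\hat g-g)|\lesssim\sqrt{K\,U(h)/s}.$$

*Proof.* Let $G=\operatorname{diag}(g)$. Define the norms $\|y\|_\circ=\sqrt{U(y/g)}$ and $\|\mu\|_*=\|U^{-1/2}\mu\|_2$. Since $\|y\|_\circ^2=(y/g)^\top My\le\|y\|_\circ\|My\|_*$, we have
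$$\|My\|_*\ge\|y\|_\circ . \tag{6}$$

*The preconditioner.* Put $l_e=\sqrt{\bar g}\,U^{-1/2}\chi_e$ and $l'_e=U^{-1/2}G\chi_e/\sqrt{\bar g}$. Lemma B.3(1) gives $\|l_e\|^2,\|l'_e\|^2\lesssim K\sigma_e^0$. By (3) and Lemma B.1(1),
$$\sum_ew_el_el_e^\top\preceq I,\qquad\sum_ew_el'_el_e'^\top\preceq18\Lambda^2I.$$
Let $Z=Z(\sigma^0)$, and let $X=(Z/\sigma^0_e)\,l_el_e'^\top$ for a sampled edge $e$. Then $\mathbb EX=U^{-1/2}LGU^{-1/2}$, and
$$\|X\|\lesssim KZ,\qquad\|\mathbb EXX^\top\|\lesssim KZ,\qquad\|\mathbb EX^\top X\|\lesssim K^2Z .$$
All three are $O(K^3N)$. By (A5), with probability at least $0.95$,
$$\|(\hat M-M)y\|_*\le\tfrac18\|y\|_\circ\quad\text{for all }y. \tag{7}$$
Fix such an $\hat M$.

Both norms are within a factor $(N\Gamma)^{O(1)}$ of the Euclidean norm. By (6) and (7), the positive semidefinite, diagonally dominant matrix $\hat M$ is thus invertible, with condition number $(N\Gamma)^{O(1)}$. A successful solve gives $\|\mu_i-\hat My_i\|_*\le\|\mu_i\|_*/8$. We let all solves together fail with probability at most $0.05$. For the analysis, replace a failed solve by an exact one. This changes the process only on that event.

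By (6) and (7), $\frac78\|y_i\|_\circ\le\|\hat My_i\|_*\le\frac98\|\mu_i\|_*$. Hence
$$\|y_i\|_\circ\le\tfrac97\|\mu_i\|_*,\qquad\|\mu_i-My_i\|_*\le\tfrac27\|\mu_i\|_* . \tag{8}$$

*The noise.* Let $\zeta_i=(M-M_i)y_i$, and condition on everything before $M_i$ is drawn. By Lemma B.3(2), an edge of score zero has $\nabla y_i=0$. So $\mathbb E\zeta_i=0$. By the same lemma, (3) and (8), every $h'$ satisfies
$$\mathbb E(h'^\top\zeta_i)^2\le\frac{Z(\sigma^{y_i})}s\sum_{e:\,\sigma^{y_i}_e>0}w\,\frac{(\nabla y_i)^2(\nabla h')^2}{\sigma_e^{y_i}}\lesssim\frac Ks\,\|\mu_i\|_*^2\,U(h'). \tag{9}$$
Summing (9) over the columns $h'$ of $U^{-1/2}$ gives $\mathbb E\|\zeta_i\|_*^2\lesssim(KN/s)\|\mu_i\|_*^2$.

Now $\mu_{i+1}=(\mu_i-My_i)+\zeta_i$. So (8) and $s\ge s_0$ give $\mathbb E\|\mu_{i+1}\|_*^2\le\frac14\|\mu_i\|_*^2$. Also $\|\nu\|_*^2\le4$, because $U\succeq\frac12\operatorname{diag}(\nu)$. Conditioning only on $\hat M$, we obtain $\mathbb E\|\mu_i\|_*^2\le4^{1-i}$.

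*The error.* Summing the updates gives
$$M(\hat g-g)=\sum_{i<q}\zeta_i-\mu_q .$$
The variables $h^\top\zeta_i$ are martingale differences. By (9), their sum has second moment $O(K\,U(h)/s)$. Moreover, $\mathbb E(h^\top\mu_q)^2\le4^{1-q}U(h)\le4U(h)/s^2$. Markov's inequality gives the stated bound, except with a further probability of $0.1$. ∎

### B.4. Finding a Guide and Reading the Label

For $u\in V$, take $h=M^{-1}\mathbf e_u/g_u$. Then
$$h^\top M(\hat g-g)=\frac{\hat g_u}{g_u}-1,\qquad U(h)=\frac{(M^{-1})_{uu}}{g_u}\le\frac1{\nu_u}\le N.$$
By Lemma B.4 with $s=s_0$, we have $|\hat g_u/g_u-1|\le1/2$ with probability at least $3/4$. The coordinatewise median of $O(\log(N/\delta'))$ independent runs is therefore within a factor $2$ of $g$, with probability at least $1-\delta'$. That median is a guide for any other system whose potential is within a factor $2$ of $g$.

Now let $M$ be the matrix of the theorem. We pass through the following systems in order.

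1. $(M+zI,\ \mathbf 1/N)$ for $z=\Gamma,\Gamma/2,\dots$, down to the first $z\le1/(2N\Gamma)$.
2. $(M,\ \mathbf 1/N)$.
3. $(M,\ \mathbf 1/N+\theta\mathbf e_x)$ for $\theta=2^{-\lceil\log_2N\rceil},\dots,1/2,1$.

There are $O(\log(N\Gamma))$ systems. They all have the same inner edges and meet the assumptions of B.1–B.3.

Let $g^z=(M+zI)^{-1}\mathbf 1/N$. We have $z\mathbf 1\le(M+zI)\mathbf 1\le(z+\Gamma)\mathbf 1$. So every entry of $g^z$ lies between $1/((z+\Gamma)N)$ and $1/(zN)$. In particular, $\mathbf 1/(\Gamma N)$ is a guide for the first system. For $0\le z'<z$,
$$0\le g^{z'}-g^z=(z-z')(M+z'I)^{-1}g^z\le(z-z')N\|g^z\|_\infty\,g^{z'} .$$
The coefficient of $g^{z'}$ is at most $1/2$ when $z'=z/2$. It is also at most $1/2$ in the step to $z'=0$, because $\|g^z\|_\infty\le\Gamma$. In the third phase, each step multiplies each entry of the source by a factor in $[1,2]$. Thus consecutive potentials are always within a factor $2$. Taking $\delta'=\delta/(C\log(N\Gamma))$, we obtain guides for all the systems with probability at least $1-\delta/2$.

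Finally, use the test vector $f$ in the two systems $(M,\mathbf 1/N)$ and $(M,\mathbf 1/N+\mathbf e_x)$. In each of them,
$$f^\top M(\hat g-g)=b^\top\hat g-f^\top\nu,\qquad U(f)=b^\top(gf)\le c^\top g=\mathbf 1^\top\nu\le2 .$$
Take $s=s_0+\lceil CK/\varepsilon^2\rceil$. By Lemma B.4, the median of $b^\top\hat g$ over $O(\log(2/\delta))$ runs is within $\varepsilon/2$ of $f^\top\nu$, with probability at least $1-\delta/4$. The two values of $f^\top\nu$ differ by exactly $f(x)$, so we return the difference of the estimates. The time and space bounds follow from those of Refine. ∎

## C. Proofs for Section 5.1

### C.1. Proof of Lemma 5.1

First consider any network of total weight at most $2W_0$ with $c_x\ge1$. In this appendix $g=M^{-1}\mathbf e_x$, so $0\le g\le g_x\le1/c_x\le1$. Extend $g$ by zero to the boundary, and $f$ by its labels. Sums now run over all edges.

Harmonicity gives $\sum_{e\ni u}w(\nabla f)^2=(M(f-f^2))_u$ for $u\in V$. Multiplying by $g_u$ and summing gives
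$$2\sum_ew\,\bar g(\nabla f)^2=f_x(1-f_x)\le1/4.$$
With $\theta=1/(2W_0)$, it follows that $\sum_ew(\bar g+\theta)(\nabla f)^2\le2$. By (2),
$$\sum_ew\frac{(\nabla g)^2}{\bar g+\theta}\le\sum_ew\,\nabla g\,\nabla\ln(1+g/\theta)=\ln(1+g_x/\theta).$$
Cauchy–Schwarz now yields
$$\sum_ew|\nabla g||\nabla f|\le Q:=\sqrt{2\ln(1+2W_0)}. \tag{10}$$

Restrict $\chi_e$ to $V$ and put $\varrho_e=\chi_e^\top M^{-1}\chi_e$. This is the resistance across $e$ when $v_0$ and $v_1$ are identified. By the maximum principle, the potential $M^{-1}\chi_e$, including its boundary value $0$, ranges over an interval of length $\varrho_e$. Therefore
$$|\nabla_eg|=|(M^{-1}\chi_e)_x|\le\varrho_e. \tag{11}$$

Reveal the sampling decisions one at a time, in uniformly random order. Call an intermediate graph *good* if its Laplacian is between $1/2$ and $3/2$ times the original one. Applying (A4) for each fixed order, all intermediate graphs are good except with probability $2mn_0e^{-\rho/12}$. A good graph is a network that satisfies (10), and it has $\varrho_e\le2R_e$, where $R_e$ refers to the original graph.

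Suppose the current graph is good, and let $f,g,\varrho$ refer to it. The next decision changes some weight $w_e$ by an amount $Y$. If $\pi_e=1$ then $Y=0$. In all cases,
$$\mathbb EY=0,\qquad|Y|\le\frac1{\rho R_e},\qquad\mathbb EY^2\le\frac{w_e}{\rho R_e}.$$
In particular $|Y|\varrho_e\le1/2$. By the Sherman–Morrison formula, $f_x$ changes by
$$-\frac{Y\,\nabla g\,\nabla f}{1+Y\varrho_e}=\underbrace{-Y\,\nabla g\,\nabla f}_{A}+\underbrace{\frac{Y^2\varrho_e\,\nabla g\,\nabla f}{1+Y\varrho_e}}_{B}.$$
Given $e$, we have $\mathbb EA=0$. By (11) and $|\nabla f|\le1$, both $\mathbb EA^2$ and $\mathbb E|B|$ are at most $4w_e|\nabla g||\nabla f|/\rho$.

If $j$ edges are still undecided, then $e$ is uniform among them, and they all have their original weights. Averaging over $e$ and using (10) bounds both expectations by $4Q/(\rho j)$.

Set $A=B=0$ whenever the current graph is not good. The terms $A$ are martingale differences, so $\mathbb E|\sum A|\lesssim\sqrt\kappa$. Also $\mathbb E\sum|B|\lesssim\kappa$. When all graphs are good, the total change is $\sum(A+B)$. Otherwise it is at most $1$ in absolute value. ∎

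### C.2. Proof of Claim 5.2

Let $\eta=1/(10rk)$. Say that a round *succeeds* if its resistance estimates are correct, it stays within the budget derived below, and its output Laplacian is within $1\pm\eta$ of that of $\mathcal H^\circ$. An instance performs at most $2Tr$ rounds and $4T$ decompositions. Note that $k\le r$ and $\ln(T\tau W/\varepsilon)\lesssim r$. By (A2)–(A4), the choice of $\rho$ and a union bound, all rounds and decompositions succeed with probability at least $0.99$.

**Resources.** Every graph handled by Reduce has $O(\tau)$ nodes. Twins are pairwise nonadjacent, so each edge of $\mathcal H^+$ meets at most one twin. The mesh edges of a twin of degree $d$ satisfy
$$\sum_{e<e'}\frac{w_ew_{e'}}d(\tilde R_e+\tilde R_{e'})\le\sum_ew_e\tilde R_e,$$
where $e,e'$ range over its edges. By Foster's theorem, $\sum_{e\in\mathcal H^\circ}\pi_e=O(\rho\tau)$.

Steps 1 and 3 increase no degree, and a successful step 4 multiplies each degree by at most $1+\eta$. The leaves of the instance have total weight at most $W$, and there are $k$ levels of $r$ rounds. So the total weight stays below $2W$.

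A kept edge has weight at least $1/(\rho\tilde R_e)$. Also, $\tilde R_e$ is $O(\tau)$ divided by the previous minimum weight. So the minimum weight drops by a factor $O(\rho\tau)$ per round. Consequently, the logarithms of all weights and estimates are $\tilde O(1)$ in absolute value.

To sample the mesh of a twin, group its edges by $(\lfloor\log_2w_e\rfloor,\lfloor\log_2\tilde R_e\rfloor)$. There are $\tilde O(1)$ groups. Within a pair of groups, the probabilities $\pi$ differ by a factor of at most $8$. Generate candidate pairs independently at a common upper rate, using geometric skips, and thin them to the correct probabilities. By a Chernoff bound there are $\tilde O(\rho\tau)$ candidates in a round, except with probability negligible in the union bound above.

A round on $m'$ edges thus takes $\tilde O(m'+\rho\tau)$ time and leaves $\tilde O(\tau\min\{\tau,\rho\})$ distinct edges. If $F=\emptyset$, it takes only $\tilde O(m'+\tau)$ time and adds no edge.

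An interval of length $2^j\le\tau$ has no internal nodes and $O(2^j\tau)$ edges, so it costs $\tilde O(2^j\tau)$. A longer interval costs $\tilde O(\rho\tau)\le\tilde O(2^j\rho)$. These bounds include the decomposition. The work is spread over $2^{j-1}$ steps, and each level processes one interval at a time. Hence a step costs $\tilde O(\tau+\rho)$.

At step $t$, a live interval of length $2^j$ ends in $(t+1-3\cdot2^j,\ t+1-2^j]$. So each level has at most two live intervals. The calls to (A2) and (A3) use space nearly linear in their inputs. This proves item 1. The union of the live decompositions gives the bounds on $N$ and $\lambda$ in item 2.

**Accuracy.** The live intervals partition the steps of the instance so far. Leaf $t$ is live, so the boundary edges of $x=u_t$ are untouched. Their total weight is at least $1$. In $\mathcal G'$ all unlabeled nodes are connected to $x$, so $\mathcal G'$ is a network.

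Each call to Reduce depends only on its two inputs and its own randomness. We may therefore reorder the calls that produced $\tilde{\mathcal G}$. We proceed level by level, and run the $i$th rounds of all calls on a level simultaneously. This turns $\mathcal G'$ into $\tilde{\mathcal G}$ through at most $rk$ *sampling stages* and $k$ *merging stages*.

The nodes of a set $F$ have no edges outside the graph of their own call, and $x\notin F$. Copying the value of each $u\in F$ to its twin preserves harmonicity at both, and preserves the net current at every node outside $F$. Paths to the boundary lift to the new graph. Thus steps 1 and 3 keep the whole graph a network. They preserve $f(x)$, and they preserve $(M^{-1})_{vv}$ for every $v\notin F$.

By the triangle inequality and Rayleigh monotonicity, each $\tilde R_e$ is at least the resistance across $e$ in the whole graph. So Lemma 5.1 applies to a sampling stage, conditionally on success up to its step 4. We may take $W_0=2W$, $m=O(T\tau^3)$ and $n_0=O(T)$, which gives $\kappa\lesssim r^{3/2}/\rho$. By the choice of $\rho$, the absolute changes of $f(x)$ in the sampling stages, counted up to the first failure, have expected sum at most $\varepsilon/100$. The sum exceeds $\varepsilon/6$ with probability at most $0.06$.

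A successful round multiplies each degree in $F$ by at most $(1+\eta)/2\le2^{-1/2}$. At a merging stage, the sets $F$ therefore have total degree at most $4W2^{-r/2}\le\varepsilon/(6k)$. Before absorption, a walk from $x$ moves from $u$ along an edge $e$ an expected $(M^{-1})_{xu}w_e\le w_e$ times. So it enters these sets with probability at most $\varepsilon/(6k)$. This bounds the change in $f(x)$ caused by merging them into $v_0$. Summing over all stages proves item 3.

**Spectrum.** The bound on the total weight gives $\|M\|\le4W$. In $\mathcal G'$, each of the at most $3T$ unlabeled nodes has a path to the boundary with at most $4T$ edges, all of weight at least $1$. So $(M^{-1})_{vv}\le4T$. For a node that survives in $\tilde{\mathcal G}$, a sampling stage multiplies this resistance by at most $1/(1-\eta)$, and a merging stage does not increase it. Hence $\operatorname{tr}M^{-1}\le24T^2$ in $\tilde{\mathcal G}$, which completes item 2.

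The total failure probability is at most $0.07$. ∎

## D. Proof of Theorem 5.3

Let $x_n=u_t$, and let the oldest running instance hold leaves $t_0+1,\dots,t$, with union $\mathcal G'$. If $t_0=0$, then $\mathcal G'$ and $\mathcal G_\tau^{(n)}$ have the same harmonic solution.

Otherwise $t-t_0\ge T$. Every $u_i$ with $i>t_0$ has the same edges in both graphs. So the two solutions at $u_t$ differ by at most the probability that a walk from $u_t$ reaches $S=\{u_i:i\le t_0\}$ before the boundary.

This probability can only grow if we replace all boundary edges of $\mathcal G_\tau^{(n)}$ by a single edge of weight $1$ at $u_t$. In the resulting graph, the hitting probability $\varphi$ minimizes $\sum_ew(\nabla\varphi)^2$ among functions equal to $1$ on $S$ and $0$ on the boundary. Compare it with the function $u_i\mapsto\min\{1,(t-i)/T\}$. That function varies across at most $\tau T$ edges, by at most $\tau/T$ on each. Hence
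$$\varphi(u_t)^2\le\sum_ew(\nabla\varphi)^2\le\omega\tau^3/T\le\varepsilon^2/9 .$$

Passing to $\mathcal G'$ thus costs at most $\varepsilon/3$. Claim 5.2 and Theorem 4.1 each add at most $\varepsilon/3$, and both succeed with probability at least $0.8$. The median of $O(\log(1/\delta))$ independent copies gives item 1.

A labeled point takes $O(\tau)$ time. For an unlabeled point, the leaf takes $O(\tau+n_l)$ time and is shared by all copies, as are the stored points. Each copy runs at most two instances. Items 2 and 3 now follow from the budgets in Claim 5.2(1) and Theorem 4.1, which are enforced on every run. ∎

## E. Proofs for Section 6

**Proof of Proposition 6.1.** Let $j=\tau+n_l$ and $B=10j$. The stream has one point labeled $0$, then $n_l-1$ points labeled $1$, then $\tau$ unlabeled points, and finally an unlabeled point $x$. Each of the $\tau$ points has similarity $1000B$ to each point labeled $1$. The point $x$ has similarity $B$ to the point labeled $0$. All other similarities equal $1$. Then $f(x)\le j/B=0.1$.

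Now raise any one of the other $j-1$ similarities of $x$ to $20B$. The walk from $x$ takes that edge with probability at least $20/21.1$. It is then absorbed at $v_1$, at once or in one more move, with probability at least $1000/1020.1$. So $f(x)\ge0.9$.

An estimate with error $1/3$ distinguishes the two cases. The algorithm therefore solves unstructured search on $j-1$ similarities, none of which is available before $x$ arrives. This takes $\Omega(j)$ queries. ∎

**Proof of Proposition 6.2.** Start with one labeled point of each class. Follow them by $t=n-2$ unlabeled points, each of type $0$ or $1$. A point of type $i$ has similarity $2$ to the point labeled $i$, and all other similarities equal $1$. Then $c=3\cdot\mathbf 1$, so $M$ does not depend on the types, while $b\in\{1,2\}^t$ encodes them.

The positive vector $g=M^{-1}\mathbf e_t$ satisfies $g_2=4g_1$ and $g_{i+1}=5g_i-g_{i-1}$ for $1<i<t$. Hence $g_{i+1}\ge4g_i$ for all $i<t$. It follows that $f(u_t)=\sum_ig_ib_i$ determines $b$. The $2^{t-1}$ choices of the first $t-1$ types must therefore lead to distinct memory states. ∎
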